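# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR GENERALIZED MIXED SET-VALUED VARIATIONAL INEQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

*Abstract.* We reconsider the main convergence theorem of Kazmi, Khaliq and Raouf for a two-step algorithm in a finite dimensional Hilbert space. The theorem is false as printed, and we prove a corrected form from one estimate and one passage to the limit. We keep their monotonicity, continuity and step size hypotheses, take the skew-symmetric term continuous in both arguments, and assume that a solution exists and that the steps can be performed. Then the iterates converge, and every cluster point of the selections completes the limit to a solution. No convexity of the bifunctions, coercivity or selection rule is used. Examples show why each correction is needed; in particular, the selections can diverge. The argument also covers the inertial proximal algorithm under pseudomonotonicity and a summability condition.

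*Mathematics subject classification (2020):* 47H04, 47J20, 47J25, 49J40.

*Key words and phrases:* variational inequality, equilibrium problem, auxiliary principle, two-step iterative algorithm, inertial proximal iterative algorithm, Fejér monotone sequence.

## 1. Introduction

Variational inequalities and equilibrium problems [5] give a common language for many questions in optimization, mechanics and economics. When such a problem contains a non-differentiable term, a standard way to approximate its solutions is the auxiliary principle of Glowinski, Lions and Trémolières [8], which replaces it by a sequence of regularized problems.

Zhu and Marcotte [16] analyzed schemes of this type under cocoercivity. Verma [15], Noor [12,13] and Shi, Liu and Lian [14] worked with partially relaxed monotonicity. Alvarez and Attouch [1] studied proximal steps with an inertial term. More recently, Ansari and Balooee [2] corrected some related results for nonconvex set-valued problems.

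Kazmi, Khaliq and Raouf [9] treated a generalized mixed set-valued variational inequality problem (in short, GMSVIP). Their main convergence result, [9, Theorem 3.3], states that in finite dimensions the iterates of a two-step algorithm, and the selections made from the set-valued mappings, converge to a given solution. This statement cannot be proved verbatim, for three reasons.

(a) The limit need not be the solution given in advance (Example 3.1).

(b) The skew-symmetric term $b$ is assumed continuous only in its first argument. The proof in [9] uses continuity in both, and without it the limit need not be a solution (Example 3.2).

(c) The selections need not converge, even if $b=0$ and the point $u$ of a solution is unique (Example 3.3).

Moreover, the hypotheses of [9] do not ensure that the steps can be performed (Example 3.1).

In this paper we prove the theorem with these corrections (Theorem 3.3). Read literally, the printed conclusion can hold only when the solution, including its selections, is unique. In that case, for continuous $b$, our theorem gives exactly that conclusion for every run of the algorithm.

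The underlying principle, Fejér monotonicity [3, Chapter 5], is classical and is also that of [9] and [12–16]. The simplification lies in its use. We collect all the data in one function, view the two half-steps as consecutive terms of one sequence, and take a cluster point of iterates and selections together. A single estimate then suffices. The KKM lemma, Nadler's selection rule [11], the Cauchy sequence argument, and the convexity and coercivity hypotheses of [9] all drop out of the convergence proof. That proof consists of Lemma 2.1 and Theorems 3.2–3.3, and it relies on no cited result.

## 2. Preliminaries

Let $H$ be a real Hilbert space and let $K\subset H$ be nonempty, closed and convex. Let $CB(H)$ denote the nonempty closed bounded subsets of $H$, with the Hausdorff metric $M$. We are given
$$F:H\times H\to\mathbb R,\quad N:H\times H\to H,\quad b:K\times K\to\mathbb R,\quad T,A,B:H\to CB(H).$$
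Put $S(u)=T(u)\times A(u)\times B(u)$. For $s=(x,y,z)\in H^3$ and $w,v\in K$, put
$$\Phi(s,w,v)=F(x,v)+\langle N(y,z),v-w\rangle+b(v,w)-b(w,w).$$
The GMSVIP of [9] is to find $u\in K$ and $s\in S(u)$ such that
$$\Phi(s,u,v)\geqslant0,\quad\forall v\in K.\tag{2.1}$$
We call the pair $(u,s)$ a *solution*.

DEFINITION 2.1. The following conditions are required for all points $u,v,w$ at which they are defined, and for all $(x_1,y_1,z_1)\in S(u)$ and $(x_2,y_2,z_2)\in S(v)$.

(i) $N$ is *$a$-partially relaxed strongly mixed monotone*, where $a>0$, if
$$\langle N(y_1,z_1)-N(y_2,z_2),w-v\rangle\geqslant-a\|w-u\|^2.$$
It is *mixed monotone* if this holds for $w=u$.

(ii) $F$ is *$\alpha$-partially relaxed strongly monotone*, where $\alpha>0$, if
$$F(x_1,v)+F(x_2,w)\leqslant\alpha\|w-u\|^2.$$

(iii) $F$ is *$\theta$-pseudomonotone* if $F(x_1,v)+\theta\geqslant0$ implies $F(x_2,u)\leqslant\theta$, where
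$$\theta=\langle N(y_1,z_1),v-u\rangle+b(v,u)-b(u,u).$$

(iv) $b$ is *skew-symmetric* if $b(u,u)-b(u,v)-b(v,u)+b(v,v)\geqslant0$.

(v) $T$ is *$M$-Lipschitz continuous* if $M(T(u),T(v))\leqslant l\|u-v\|$ for some constant $l$, and likewise for $A$ and $B$.

REMARK 2.1. The last sign in (iv) is misprinted in [9, Definition 2.1]; we use the sign that appears in [9, (3.11)]. The value $+\infty$ is formally allowed for $b$ in [9], but (iv) is meaningful only for finite values.

We use the identity
$$2\langle p-w,u-w\rangle=\|w-u\|^2+\|w-p\|^2-\|p-u\|^2\tag{2.2}$$
and the following observation.

LEMMA 2.1. *Let $T,A,B$ be $M$-Lipschitz continuous, let $\{p_k\}$ be bounded, and let $s_k\in S(p_k)$. Then $\{(p_k,s_k)\}$ is bounded, and each of its cluster points $(u,s)$ satisfies $s\in S(u)$.*

*Proof.* For every $u$, the first component of $s_k$ lies within distance $l\|p_k-u\|$ of the closed bounded set $T(u)$. This gives both assertions for that component, and the other two are treated in the same way. ∎

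Two classical theorems are needed, but only outside the convergence proofs. *Brouwer's theorem* says that a continuous self-map of a nonempty compact convex subset of $\mathbb R^d$ has a fixed point. *Kirszbraun's theorem* [10] says that a nonexpansive (1-Lipschitz) map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.

## 3. Two-step iterative algorithm and results

Both half-steps of the algorithm solve the following auxiliary problem.

(AVIP): Given $p\in H$, $s=(x,y,z)\in S(p)$ and $\lambda>0$, find $w\in K$ such that
$$\langle p-w,v-w\rangle\leqslant\lambda\Phi(s,w,v),\quad\forall v\in K.\tag{3.1}$$

We begin with a corrected form of [9, Theorem 3.1]. We add the nonnegativity of $F(x,\cdot)$ and the joint continuity of $b$, both of which the proof in [9] uses. The argument is the partition of unity argument of Browder [6], familiar from Fan's inequality [7]. The convergence proof does not depend on this theorem.

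THEOREM 3.1. *Put $\Psi(w,v)=\lambda\Phi(s,w,v)-\langle p-w,v-w\rangle$. Assume that*

(i) *$F(x,\cdot)$ is convex and nonnegative on $K$,*

(ii) *$b$ is continuous, and convex in its first argument,*

(iii) *there are a compact set $D\subset H$ and $v_0\in D\cap K$ such that $\Psi(w,v_0)<0$ for all $w\in K\setminus D$.*

*Then AVIP (3.1) has a solution.*

*Proof.* Suppose not. Then the relatively open sets $\{w\in K:\Psi(w,v)<0\}$, $v\in K$, cover the compact set $D\cap K$. Take a finite subcover, given by $v_1,\dots,v_m$. By (iii), the continuous functions $f_i(w)=\max\{0,-\Psi(w,v_i)\}$, $0\leqslant i\leqslant m$, have a positive sum on $K$. Brouwer's theorem on the convex hull of $v_0,\dots,v_m$ gives a point $w=\sum f_i(w)v_i/\sum f_i(w)$. Since $\Psi(w,\cdot)$ is convex,
$$\lambda F(x,w)=\Psi(w,w)\leqslant-\frac{\sum f_i(w)^2}{\sum f_i(w)}<0,$$
contrary to (i). ∎

**Iterative algorithm 3.1.** Fix $\rho,\beta>0$ and $u_0\in H$. For $n=0,1,2,\dots$:

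1. Choose $(\xi_n,\eta_n,\gamma_n)\in S(u_n)$, and let $w_n$ solve (3.1) with this triple, $p=u_n$ and $\lambda=\beta$.
2. Choose $(x_n,y_n,z_n)\in S(w_n)$, and let $u_{n+1}$ solve (3.1) with this triple, $p=w_n$ and $\lambda=\rho$.

In [9] the membership $\xi_n\in T(u_n)$ is misprinted as $\xi_n\in T(w_n)$. The selections there must also obey Nadler's rule
$$\|\xi_{n+1}-\xi_n\|\leqslant\bigl(1+(1+n)^{-1}\bigr)M(T(u_{n+1}),T(u_n))\tag{3.2}$$
and its five analogues. We allow arbitrary selections, so every run of the algorithm of [9] is covered.

THEOREM 3.2. *Let $N$ be $a$-partially relaxed strongly mixed monotone, $F$ be $\alpha$-partially relaxed strongly monotone, and $b$ be skew-symmetric. If $(u,s^*)$ solves GMSVIP (2.1) and $w$ solves AVIP (3.1), then*
$$\|w-u\|^2+\bigl(1-2\lambda(\alpha+a)\bigr)\|w-p\|^2\leqslant\|p-u\|^2.\tag{3.3}$$

*Proof.* Write $s^*=(x^*,y^*,z^*)$. Since $\Phi(s^*,u,w)\geqslant0$, the three hypotheses, applied to the three lines below, give
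$$\begin{aligned}
\Phi(s,w,u)&\leqslant\Phi(s,w,u)+\Phi(s^*,u,w)\\
&=F(x,u)+F(x^*,w)\\
&\quad-\langle N(y,z)-N(y^*,z^*),w-u\rangle\\
&\quad-[b(u,u)-b(u,w)-b(w,u)+b(w,w)]\\
&\leqslant(\alpha+a)\|w-p\|^2.
\end{aligned}$$
Now put $v=u$ in (3.1) and use (2.2). ∎

The next theorem is the corrected form of [9, Theorem 3.3].

THEOREM 3.3. *Let $H$ be finite dimensional and let $F,N,b$ be continuous and satisfy the conditions of Theorem 3.2. Let $T,A,B$ be $M$-Lipschitz continuous, and assume that GMSVIP (2.1) has a solution. If $0<\rho,\beta<\frac1{2(\alpha+a)}$, then for every infinite run of Iterative algorithm 3.1:*

(i) *$\{u_n\}$ and $\{w_n\}$ converge to the same point $\tilde u\in K$;*

(ii) *$\{(\xi_n,\eta_n,\gamma_n)\}$ and $\{(x_n,y_n,z_n)\}$ are bounded, and $(\tilde u,\tilde s)$ is a solution for each of their cluster points $\tilde s$.*

*In particular, if only one $\tilde s$ makes $(\tilde u,\tilde s)$ a solution, then both sequences of selections converge to $\tilde s$.*

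*Proof.* List $u_0,w_0,u_1,w_1,\dots$ as $p_0,p_1,p_2,\dots$. Let $s_k\in S(p_k)$ and $\lambda_k\in\{\beta,\rho\}$ be the data that produce $p_{k+1}$. Put $\delta=1-2(\alpha+a)\max\{\rho,\beta\}>0$. By (3.3), every solution $(u,s^*)$ satisfies
$$\|p_{k+1}-u\|^2+\delta\|p_{k+1}-p_k\|^2\leqslant\|p_k-u\|^2.\tag{3.4}$$
Hence $\{p_k\}$ is bounded and $p_{k+1}-p_k\to0$. So (3.1) gives, for each $v\in K$,
$$\Phi(s_k,p_{k+1},v)\geqslant\lambda_k^{-1}\langle p_k-p_{k+1},v-p_{k+1}\rangle\longrightarrow0.$$
By Lemma 2.1 and the continuity of $\Phi$, the sequence $\{(p_k,s_k)\}$ is bounded and all its cluster points are solutions. As $H$ is finite dimensional, there is such a point $(\tilde u,\tilde s)$. By (3.4), $\|p_k-\tilde u\|$ is nonincreasing, and it tends to $0$ along a subsequence. Thus $p_k\to\tilde u$, and all the assertions follow. ∎

REMARK 3.1. The last assertion applies when the solution is unique, and also when $T,A,B$ are single-valued at $\tilde u$. The proof in [9] derives a Cauchy property of the selections from (3.2). That rule only compares consecutive indices, and Example 3.3 shows that it does not force convergence.

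The following examples satisfy all the hypotheses of [9, Theorem 3.3], with $b$ defined on all of $H\times H$. In each one $K$ is compact, so the coercivity condition holds with $D=K$. We write $I$ for the map $u\mapsto\{u\}$.

EXAMPLE 3.1. Let $H=\mathbb R$, $K=[-1,1]$, $T=A=B=I$, $N=0$ and $b=0$.

If $F=0$, every point of $K$ gives a solution, and the algorithm stays at any $u_0\in K$. So the limit cannot be prescribed.

If $F(x,v)=-|x|$, then $u=0$ gives a solution. But (3.1) at $v=w$ reads $0\leqslant-\lambda|p|$, so no step is possible from $p\neq0$. Thus [9, Theorem 3.1] is false as printed.

EXAMPLE 3.2. Let $H=\mathbb R^2$, $K=[-1,1]^2$, $T=A=B=I$, $F=0$ and $N=0$. Put $b(v,u)=\langle g(u),v\rangle$, where
$$g(\sigma,\tau)=(\max\{\sigma,0\},h(\sigma,\tau)),\qquad h(\sigma,\tau)=\begin{cases}1,&\tau>0\text{ or }\sigma=\tau=0,\\0,&\text{otherwise.}\end{cases}$$
Then $b$ is linear in its first argument. It is skew-symmetric because $\langle g(u)-g(v),u-v\rangle\geqslant0$. The point $(-1,0)$ gives a solution, since $g$ vanishes there.

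For $p=(\sigma,0)$ with $0<\sigma\leqslant1$, the point $w=p/(1+\lambda)$ satisfies $p-w=\lambda g(w)$ and so solves (3.1). Starting from $(1,0)$, the iterates therefore tend to $0$. But (2.1) fails at $u=0$ for $v=(0,-1)$.

EXAMPLE 3.3. We construct a convergent run of infinite length, along which selections obeying (3.2) circle forever. A single averaged rotation gives a spiral of finite length (see [4, Example 4.2]). We glue infinitely many such spirals together. Identify $H=\mathbb R^2$ with $\mathbb C$.

*A nonexpansive map.* Put $r_1=1$. Given $r_j\in(0,1]$, choose $\omega_j$ with $|\omega_j|<1$ such that
$$\mu_j=\Bigl(\frac{3+\omega_j}4\Bigr)^2\quad\text{satisfies}\quad1-|\mu_j|<r_j|1-\mu_j|,\tag{3.5}$$
and put $r_{j+1}=(1-|\omega_j|)r_j/32$. Such a choice is possible. Indeed, if $|\omega|=1$, $|1-\omega|=r_j$ and $\mu=((3+\omega)/4)^2$, then
$$1-|\mu|=\tfrac3{16}r_j^2,\qquad|1-\mu|=\tfrac1{16}|1-\omega|\,|7+\omega|\geqslant\tfrac38r_j,$$
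and the strict inequality in (3.5) survives a small inward move of $\omega$.

Define $Q0=0$, and $Qu=\omega_ju$ on the annulus $R_j=\{r_j/16\leqslant|u|\leqslant r_j\}$. If $u\in R_j$, and $v$ is $0$ or lies in a later annulus, then
$$|Qu-Qv|\leqslant|\omega_j||u|+r_{j+1}\leqslant|u|-r_{j+1}\leqslant|u-v|.$$
So $Q$ is nonexpansive, and we extend it to $\mathbb C$ by Kirszbraun's theorem. For $u\neq0$, the segment $[0,u]$ contains a point $v$ of some $R_j$. Hence $|Qu|\leqslant|u-v|+|\omega_j||v|<|u|$.

*The problem.* Let $K$ be the closed unit disc, and let
$$F=0,\quad b=0,\quad A=B=I,\quad T(u)=\{x:|x-u|\leqslant2\},\quad N(y,z)=y-Qy.$$
Then $M(T(u),T(v))=|u-v|$. For $e=(u-Qu)-(v-Qv)$, nonexpansiveness gives $\langle e,u-v\rangle\geqslant|e|^2/2$. Therefore
$$\langle e,w-v\rangle\geqslant\tfrac12|e|^2-|e||w-u|\geqslant-\tfrac12|w-u|^2.$$
So we may take $a=\alpha=1/2$ and $\rho=\beta=1/4$. The point $u=0$ gives a solution, and testing (2.1) with $v=Qu$ shows that no other point does.

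*The iterates.* Start from $u_0=1$. Each half-step is $p\mapsto(3p+Qp)/4$, which multiplies the modulus by a factor in $[1/2,1]$. By Theorem 3.3, $u_n\to0$.

For each $j$, the first iterate with $|u_n|\leqslant r_j$ has $|u_n|\geqslant r_j/4$. As long as $r_j/8\leqslant|u_n|\leqslant r_j$, both $u_n$ and $w_n$ lie in $R_j$. Then $u_{n+1}=\mu_ju_n$, and (3.5) gives
$$|u_{n+1}-u_n|\geqslant\frac{|u_n|-|u_{n+1}|}{r_j}.$$
These steps have total length at least $1/4-1/8=1/8$, and the blocks of steps for different $j$ are disjoint. Hence
$$L_n=\sum_{m<n}|u_{m+1}-u_m|\to\infty,\qquad L_{n+1}-L_n\to0.$$

*The selections.* Take $\xi_n=e^{iL_n}\in T(u_n)$, $\eta_n=\gamma_n=u_n$ and $x_n=y_n=z_n=w_n$. Since $|\xi_{n+1}-\xi_n|\leqslant|u_{n+1}-u_n|$, rule (3.2) holds, and so do its analogues. Yet every point of the unit circle is a cluster point of $\{\xi_n\}$.

## 4. Inertial proximal iterative algorithm and results

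The second algorithm of [9] is handled in the same way. We do not address the solvability of its implicit step.

**Iterative algorithm 4.1.** Fix $\rho>0$, $u_{-1}=u_0\in K$ and numbers $0\leqslant\alpha_n\leqslant\bar\alpha<1$. For $n\geqslant0$, put $q_n=u_n+\alpha_n(u_n-u_{n-1})$, and find $u_{n+1}\in K$ and $s_{n+1}\in S(u_{n+1})$ such that
$$\langle q_n-u_{n+1},v-u_{n+1}\rangle\leqslant\rho\Phi(s_{n+1},u_{n+1},v),\quad\forall v\in K.\tag{4.1}$$

THEOREM 4.1. *Let $F$ be $\theta$-pseudomonotone, $N$ be mixed monotone, and $b$ be skew-symmetric. If $(u,s^*)$ solves GMSVIP (2.1), then each step of Iterative algorithm 4.1 satisfies*
$$\|u_{n+1}-u\|^2+\|u_{n+1}-q_n\|^2\leqslant\|q_n-u\|^2.\tag{4.2}$$

*Proof.* Write $w=u_{n+1}$, $s_{n+1}=(x,y,z)$ and $s^*=(x^*,y^*,z^*)$. Since $\Phi(s^*,u,w)\geqslant0$, pseudomonotonicity gives
$$F(x,u)\leqslant\langle N(y^*,z^*),w-u\rangle+b(w,u)-b(u,u).$$
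The other two hypotheses now yield $\Phi(s_{n+1},w,u)\leqslant0$. Put $v=u$ in (4.1) and use (2.2). ∎

THEOREM 4.2. *Let $H$ be finite dimensional and let $F,N,b$ be continuous and satisfy the conditions of Theorem 4.1. Let $T,A,B$ be $M$-Lipschitz continuous, and assume that GMSVIP (2.1) has a solution. Suppose that an infinite run of Iterative algorithm 4.1 satisfies*
$$\sum_n\alpha_n\|u_n-u_{n-1}\|^2<\infty.\tag{4.3}$$
*Then $\{u_n\}$ converges to a point $\tilde u$, the sequence $\{s_n\}$ is bounded, and $(\tilde u,\tilde s)$ is a solution for each cluster point $\tilde s$ of $\{s_n\}$.*

*Proof.* We use the summation device of Alvarez and Attouch [1]. For a solution $(u,s^*)$, put
$$h_n=\|u_n-u\|^2,\qquad d_n=\max\{h_n-h_{n-1},0\},\qquad\varepsilon_n=2\alpha_n\|u_n-u_{n-1}\|^2.$$
Since
$$\|q_n-u\|^2=h_n+\alpha_n(h_n-h_{n-1})+\alpha_n(1+\alpha_n)\|u_n-u_{n-1}\|^2,$$
inequality (4.2) gives
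$$h_{n+1}-h_n+\|u_{n+1}-q_n\|^2\leqslant\bar\alpha d_n+\varepsilon_n.\tag{4.4}$$
Thus $d_{n+1}\leqslant\bar\alpha d_n+\varepsilon_n$ with $d_0=0$, and so $\sum d_n\leqslant(1-\bar\alpha)^{-1}\sum\varepsilon_n<\infty$. The sequence $h_n-\sum_{m\leqslant n}d_m$ is nonincreasing and bounded below, so $\{h_n\}$ converges. By (4.4), $u_{n+1}-q_n\to0$.

The left side of (4.1) therefore tends to $0$. By Lemma 2.1 and the continuity of $\Phi$, the sequence $\{(u_n,s_n)\}$ is bounded and all its cluster points are solutions. Take one, $(\tilde u,\tilde s)$. For $u=\tilde u$, the convergent sequence $\{h_n\}$ has a subsequence tending to $0$. Hence $u_n\to\tilde u$. ∎

REMARK 4.1. (i) Theorem 4.2 corresponds to [9, Theorem 4.3], with its conclusion in the form of Theorem 3.3. The hypothesis printed there as $\sum\|u_{n+1}-u_n\|^2\leqslant\infty$, read with a strict inequality, implies (4.3). For the proximal method, where $\alpha_n=0$, condition (4.3) is automatic.

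(ii) The Minty-type lemma of [9] and its hemicontinuity, convexity and coercivity hypotheses are not needed in Theorem 4.2.
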